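# How Many Trees Are Needed to Report Paths of Indistinguishable Edges Reliably?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive fast converging algorithm of Gronau, Moran and Snir returns a tree which has no false edges and contains every edge heavier than a threshold $\varepsilon$. A long path of light edges may still be contracted to a single vertex, although the data clearly resolve the quartets which it separates. Such quartets can be reported by additional trees on subsets of the taxa. We ask how large a list of trees with no false splits must be in order to account for all quartets whose central path is longer than $\lambda$.

For $n$ taxa and distance estimates with worst-case error $\varepsilon/4$, a list which displays these quartets needs $n^{1+1/(\lambda/\varepsilon+O(1))}$ leaves on some trees. For $\lambda\ge 11\varepsilon$ we attain this size up to polylogarithmic factors. If the list only has to imply the quartets, it still needs $\Omega(n^{1+\varepsilon/(2\lambda)})$ leaves. We then consider arbitrary algorithms which read sequences generated by the Cavender-Farris-Neyman model, with $\lambda$ and a bound of at least $4\lambda$ on the tree depth fixed. Here $O(\log n)$ sites reveal all edges heavier than $\lambda$, but a list of size $n\,\mathrm{polylog}(n)$ requires $\log^{2+o(1)}n$ sites. This length is also sufficient if running time is not restricted. The lower bounds use multifurcating trees.

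## 1 Introduction.

A phylogenetic tree on $n$ terminal taxa can seldom be recovered in full from sequences of realistic length. Gronau, Moran and Snir [9] proposed that an algorithm should then return a tree which is less resolved, but correct. Suppose that distances up to a constant multiple of the tree depth are known with error $\tau$. Their algorithm returns a contraction of the true tree in which every edge of weight greater than $\varepsilon=4\tau$ survives. With sequence input, this gives the guarantee which they call *adaptive fast convergence*.

The guarantee concerns edges, whereas the evidence in the data concerns paths. The split of a quartet of nearby taxa can be read from the distances once its central path is longer than $\varepsilon$, however many edges form that path. The natural strengthening of [9] is therefore to report, still without false statements, every quartet split whose central path is longer than some $\lambda=O(\varepsilon)$.

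Consider for example a caterpillar whose internal edges all have weight $\varepsilon/2$. None of these edges can be certified, so the only reliable tree on all the taxa is a star. Deleting a few consecutive taxa, however, merges several light edges into a heavy one. A short list of trees, each missing some taxa, recovers much of what the star has lost.

The concluding section of [9] points out that both contraction and the use of forests discard information, and it calls for an output which combines partial and full splits. We study the most direct candidate, a list of partially resolved trees on overlapping sets of taxa, and determine its cost. The caterpillar turns out to be an easy case. In a rapid radiation, opening a heavy edge on one lineage forces the deletion of all its sister lineages, and polynomially many trees are needed.

### 1.1 Background and Related Work.

Fast convergence was introduced by Erdős et al. [8]. Guarantees for individual edges under bounded noise were studied by Atteson [2]. Forest algorithms were given in [6, 13]. Daskalakis, Mossel and Roch [7] combined forests with contraction, again with threshold $4\tau$, and showed that their parameters are essentially optimal for that form of output. In all these methods each taxon appears once in the output. Their guarantees promise nothing about a path whose edges are all light.

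Lists of trees on overlapping subsets of the taxa are used in reduced consensus methods [17]. Small sets of quartets which determine a given tree are also known: $n-3$ quartets suffice for a binary tree [15]. Such sets contain a quartet whose central path is a single edge, for every internal edge, and these are exactly the quartets which noise prevents us from certifying. We know of no earlier superlinear lower bound on the size of a reliable output. The known $\Omega(1/w^2)$ bound on the sequence length needed for an edge of weight $w$ [16] limits what can be *learned*. In our examples all the requested quartets can be learned, and the difficulty is to report them.

Our upper bounds use several known ideas. Certifying a split by a gap of $2\tau$ between estimated attachment points is taken from [7]. Choosing a radius at which a ball grows slowly comes from sparse covers [3], and similar tradeoffs appear in metric Ramsey theory [12]. Sampling centers at several densities follows [4, 11]. The covariance identities of Section 6 are classical for tree models with binary variables [14].

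### 1.2 Our Results.

We call a list of trees a *report*. Its *size* is its total number of leaves, so a tree or a forest has size at most $n$. A report *displays* a quartet split which appears in one of its trees. It *implies* a split which appears in every common supertree of its trees. A quartet split is *$\lambda$-separated* if its central path is longer than $\lambda$. As in [9], the true tree may be multifurcating, and a reliable algorithm may report only splits of the true tree. Our algorithms receive $\lambda$ and a bound $\Delta\ge4\lambda$ on the depth.

**Distances.** Let $\kappa=\lambda/\varepsilon\ge1$, and consider algorithms which are reliable under every error of at most $\tau=\varepsilon/4$ in the distances. On some trees, the size of the report must be

$$\Omega\big(n^{1+1/(\kappa+1/2)}\big)\ \text{ to display,}\qquad \Omega\big(n^{1+1/(2\kappa)}\big)\ \text{ to imply}$$

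all $\lambda$-separated splits (Theorem 3.5). Hence the guarantee of [9] cannot be extended from edges to paths by a report of linear size, whatever constant factor is given up in the threshold. For $\kappa\ge11$, a randomized algorithm displays all these splits with size

$$O\big(n^{1+1/(\kappa-10)}\log^5 n\big).$$

It needs accurate distances only up to $13\Delta$, and its expected time is polynomial in $n$ and $\Delta/\tau$ (Theorem 4.7). So the optimal excess exponent for displaying is asymptotic to $\varepsilon/\lambda$ as $\kappa$ grows.

**Sequences.** Fix $\lambda$ and $\Delta$, and let the input be $k=\nu\ln n$ sites of the Cavender-Farris-Neyman (CFN) model, with $\nu$ above a suitable constant. When $\nu\ln^2\nu$ is at most a small multiple of $\ln n$, every algorithm needs size $n^{1+\Omega(1/(\nu\ln^2\nu))}$ on some tree, even to imply the required splits with small probability (Theorem 5.1). Conversely, size $O(n^{1+O(\ln^{30}\nu/\nu)}\log^2n)$ suffices to display them with high probability (Theorem 6.6). This upper bound uses exhaustive search. It rests on a test which certifies, in densely branching parts of the tree, paths of length roughly $1/\nu$ rather than $1/\sqrt\nu$.

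For fixed $\lambda$ and $\Delta$ we obtain three different sequence lengths (Corollary 6.7).

| Task | Sequence length |
|---|---|
| All edges heavier than $\lambda$, in one tree [9] | $O(\log n)$ |
| All $\lambda$-separated splits, size $n\,\mathrm{polylog}(n)$, any algorithm | $\log^{2+o(1)}n$ |
| The same, for every matrix within the CFN noise bound of [9] | $\Theta(\log^3n/(\log\log n)^2)$ |

Section 2 fixes notation. Sections 3 and 4 give the lower and upper bounds for distances, and Sections 5 and 6 give them for sequences. Section 7 discusses the consequences. The appendix contains an estimation lemma.

## 2 Definitions and Notations.

**Trees:** A phylogenetic tree $T$ has a leaf set $S$ of $n\ge8$ taxa, internal degrees at least three, and positive edge weights. We regard each edge as a line segment, so a *point* of $T$ may be a vertex or lie inside an edge. The path metric is denoted by $d$, and its restriction to $S$ by $D_T$. The *directions* at a point $p$ are the components of $T\setminus\{p\}$. The depth of $T$, in the sense of [9], is at most $\Delta$ exactly when every direction at every point $p$ contains a taxon within distance $\Delta$ of $p$. When $T$ is rooted, $S_p$ is the set of taxa at or below $p$.

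**Splits:** A *partial split* $A|B$ is a pair of disjoint nonempty subsets of $S$. It *omits* the taxa outside $A\cup B$. It is *true* in $T$ if some edge separates $A$ from $B$. A *quartet split* $(x,x'|z,z')$ is a partial split with two taxa on each side. If it is true, its *central path* is the path connecting the $x$–$x'$ path to the $z$–$z'$ path.

**Reports:** A *report* is a list of unweighted phylogenetic trees, each on a subset of $S$. It *displays* the quartet splits which are true in at least one of its members. It is *sound* for $T$ if all of these are true in $T$. Equivalently, every edge of every member defines a partial split which is true in $T$. A report *implies* a quartet split if the split is true in every tree on $S$ for which the report is sound.

**Observation 2.1.** *Let $\Sigma$ be a set of partial splits which are true in $T$, and let $X$ be the set of taxa omitted by none of them. From $\Sigma$ one can compute in polynomial time a tree $F(\Sigma)$ on $X$ which is sound for $T$, and which displays every quartet split on $X$ whose two pairs lie on opposite sides of a member of $\Sigma$.*

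Indeed, the restrictions of these splits to $X$ are splits of the tree induced on $X$, so they define a contraction of it [5].

**Noise:** A symmetric matrix $\widehat D=\{\hat d(x,y)\}$ with zero diagonal is *$(\tau,R)$-accurate* for $T$ if $|\hat d(x,y)-d(x,y)|\le\tau$ whenever $\min\{d(x,y),\hat d(x,y)\}\le R$. In [9], $\widehat D$ is called *$\alpha$-close* to $D_T$, for a non-decreasing function $\alpha$, if $|\hat d-d|\le\alpha(\min\{d,\hat d\})$ for all pairs. An $\alpha$-close matrix is $(\alpha(R),R)$-accurate for every $R$. An $(\alpha(0),\infty)$-accurate matrix is $\alpha$-close. Throughout, $\varepsilon=4\tau$ and $\kappa=\lambda/\varepsilon$.

**The CFN model:** A site assigns a state $\sigma_p\in\{\pm1\}$ to each point $p$. The state at an arbitrary root is uniform, and it flips along the tree according to a Poisson process of rate one. Thus $\mathbb E[\sigma_p\sigma_q]=e^{-2d(p,q)}$. The input consists of the leaf states at $k=\nu\ln n$ independent sites. By [9, Theorem A.4], with probability greater than $1-1/n$ the standard distance estimates are $\alpha_k$-close to $D_T$, where

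$$\alpha_k(d)=-\tfrac12\ln\big(1-e^{2d}\sqrt{6/\nu}\,\big).\tag{1}$$

Here $\alpha_k(d)=\infty$ if the argument of the logarithm is not positive.

## 3 A Lower Bound for Noisy Distances.

Our examples are built from the following subtree.

**Definition 3.1 (Radiation).** *For $b,K\ge2$, a $(b,K)$-radiation is a rooted tree with $K$ levels of internal vertices. Level 1 consists of the* top *vertex. Each vertex of level less than $K$ has $b$ children, all on the next level. The $b^{K-1}$ vertices of level $K$ are the* bottom *vertices, and each has at least two children, all of them leaves.*

Let $X$ be a set of taxa. A vertex of level less than $K$ is *thin* if $X$ meets exactly one of its child subtrees. We say that $X$ *isolates* a bottom vertex $v$ if $v$ lies in that child subtree for some thin vertex.

**Lemma 3.2.** *Every set $X$ isolates at most a fraction $1/b$ of the bottom vertices.*

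*Proof.* A thin vertex strictly below a thin vertex $u$ lies in the child subtree of $u$ which $X$ meets. So it suffices to consider thin vertices with no thin proper ancestor. Their subtrees are disjoint, and in each of them exactly a fraction $1/b$ of the bottom vertices is isolated. □

Suppose that a vertex $o$ of $T$ is adjacent to a set $Z$ of at least two leaves, and to the top of a $(b,K)$-radiation $G$ with two leaves under each bottom vertex. The vertex $o$ may have other neighbors. Root $T$ at $o$. We distinguish two kinds of quartet splits.

- A *long split* of $G$ is $(x,x'|z,z')$, where $x,x'$ are the children of a bottom vertex and $z,z'\in Z$. Its central path has $K$ edges.
- A *risky split* of $G$ is $(x,x'|y,z)$, where the lowest common ancestor $v$ of $x,x'$ is in $G$, $z\in Z$, and $y\in S_u\setminus(S_v\cup\{z\})$ for the parent $u$ of $v$. Its central path is the single edge $(u,v)$.

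**Lemma 3.3.** *A sound report of size $\mathsf s$ which displays no risky split of $G$ implies at most a fraction $\mathsf s/(b|Z|)$ of the long splits of $G$.*

*Proof.* Fix a bottom vertex $v$ and a taxon $z\in Z$. Suppose that no member of the report has a leaf set which contains $z$ and isolates $v$. Let $T'$ be obtained by detaching $z$ from $o$ and attaching it to $v$, suppressing $o$ if its degree drops to two. We show that the report is sound for $T'$.

Members which do not contain $z$ are unaffected. Consider a member with leaf set $X\ni z$, and a split $A|B$ of it with $z\in B$ and $|A|,|B|\ge2$. By soundness, $A=X\cap S_u$, where $u\ne o$ is the lowest common ancestor of $A$. If $u$ is neither $v$ nor an ancestor of $v$, then the move does not change $S_u$, and $A|B$ is true in $T'$.

Otherwise, choose $x,x'\in A$ with lowest common ancestor $u$. If $u$ is the top of $G$, choose any $y\in B\setminus\{z\}$. If it is not, then its parent is not thin, because $X$ does not isolate $v$, and we choose $y\in X$ below a sibling of $u$. In both cases the member displays the risky split $(x,x'|y,z)$, a contradiction.

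The long splits involving $z$ and the children of $v$ are not true in $T'$, so none of them is implied. By Lemma 3.2, at most $\mathsf s\,b^{K-2}$ of the $|Z|b^{K-1}$ pairs $(v,z)$ have a member which contains $z$ and isolates $v$. Every pair takes part in the same number of long splits, and the lemma follows. □

**Lemma 3.4.** *Let $e$ be an internal edge of $T$ of weight $2\tau$. Then $D_T$ is $(\tau,\infty)$-accurate for a tree $T_e$ in which no quartet split with central path $e$ is true.*

*Proof.* Contract $e$ and add $\tau/2$ to each terminal edge. Distances across $e$ decrease by $\tau$, and all others increase by $\tau$. □

**Theorem 3.5.** *Let $\kappa\ge1$. Consider an algorithm whose report is sound for every tree of depth at most $4\lambda$ for which the input is $(\tau,\infty)$-accurate. There are trees $T_1,T_2$ with $n$ taxa and diameter at most $3\lambda$ such that:*

1. *If the report on input $D_{T_1}$ implies all $\lambda$-separated splits of $T_1$, its size is at least $\frac1{18}n^{1+1/(2\kappa)}$.*
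2. *If the report on input $D_{T_2}$ displays all $\lambda$-separated splits of $T_2$, its size is at least $\frac1{32}n^{1+1/(\kappa+1/2)}$.*

*Proof.* In each part we define an integer $b\ge1$ and prove a bound of $bn/3$ or $bn/4$. If $b=1$, take a tree with one internal edge, of weight $2\lambda$, and terminal edges of weight $2\tau$. Every taxon must then appear in the report, which suffices. So assume $b\ge2$.

In both constructions all edges have weight $2\tau$, and the diameter is at most $3\lambda$. Each tree $T_e$ therefore has depth at most $4\lambda$. By Lemma 3.4, the report displays no quartet split whose central path is a single edge.

(1) Let $K=\lfloor2\kappa\rfloor+1$ and $b=\lfloor(n/3)^{1/(K-1)}\rfloor$. Attach to a vertex $o$ a $(b,K)$-radiation with two leaves under each bottom vertex. Attach the set $Z$ of the remaining taxa directly to $o$, so that $|Z|\ge n/3$. The long splits are $\lambda$-separated, since $2\tau K>\lambda$. By Lemma 3.3 the size is at least $bn/3\ge\frac n6(n/3)^{1/(2\kappa)}$.

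(2) Let $K=\lfloor\kappa+\frac12\rfloor+1$, $b=\lfloor(n/4)^{1/(K-1)}\rfloor$ and $N=b^{K-1}$. Join the tops of two $(b,K)$-radiations by an edge. Give each bottom vertex $\lfloor n/(4N)\rfloor$ designated pairs of leaves, and attach any remaining taxa to bottom vertices. Each radiation has $P\ge n/8$ designated pairs. Two pairs from different radiations form a $\lambda$-separated split, since $2\tau(2K-1)>\lambda$.

Suppose that a member with leaf set $X$ displays such a split. Then $X$ isolates one of the two bottom vertices involved. Otherwise every vertex on the central path would have three directions meeting $X$. The split of the member which separates the two pairs comes from an edge of this path, and the member would display a quartet split whose central path is that edge.

By Lemma 3.2, the member thus displays at most $(P/b)(|X|/2)$ of these $P^2$ splits. Hence the size is at least $2bP\ge bn/4\ge\frac n8(n/4)^{1/(\kappa+1/2)}$. □

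For fixed $\kappa$, Lemma 3.3 also shows that a reliable forest for $T_1$ implies only a fraction $O(n^{-1/(2\kappa)})$ of its long splits.

## 4 A Matching Algorithm.

In this section $T$ has depth at most $\Delta$, where $\Delta\ge4\lambda$. The input is $(\tau,13\Delta)$-accurate, and $\kappa\ge11$. In particular, $\tau\le\Delta/176$. We first group the taxa as seen from a reference taxon. We then produce true partial splits which omit few groups, and finally pack these splits into trees.

### 4.1 Grouping taxa using short distances.

For taxa $c,y,z$, let

$$g_c(y,z)=\tfrac12\big(d(c,y)+d(c,z)-d(y,z)\big).$$

This is the length of the common part of the paths from $c$ to $y$ and to $z$, and also the distance from $c$ to the $y$–$z$ path. It satisfies

$$g_c(x,z)\ge\min\{g_c(x,y),g_c(y,z)\}.\tag{2}$$

Call $y$ *near* $c$ if $\hat d(c,y)\le6\Delta$. Distances among taxa near $c$ are at most $12\Delta+2\tau$, so they are known with error $\tau$. For such taxa we define $\hat g_c$ from $\hat d$ by the same formula, and $|\hat g_c-g_c|\le1.5\tau$.

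**Lemma 4.1.** *Any two taxa in one direction at a point $p$ are joined by a sequence of taxa in that direction, with consecutive distances at most $2\Delta$.*

*Proof.* Root $T$ at $p$. For each vertex $v$ in the given direction, let $x_v$ be a closest taxon in $S_v$. If $v'$ is a child of $v$, then both $x_v$ and $x_{v'}$ are within $\Delta$ of $v$. Following ancestors thus joins every taxon in the direction to $x_u$, where $u$ is the highest vertex of the direction. □

For $0\le h\le3\Delta$, form a graph on $S$. Distinct taxa $y,z$ are adjacent if $\hat d(y,z)\le2\Delta+\tau$, and in addition either one of them is not near $c$, or $\hat g_c(y,z)>h+1.5\tau$. Let $\Pi(c,h)$ be the partition of $S$ into connected components. It becomes finer as $h$ increases.

**Lemma 4.2.** *The partition $\Pi(c,h)$ has the following properties.*

1. *If $y\ne z$ are in the same class, then $g_c(y,z)>h$.*
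2. *If $g_c(y,z)>h+3\tau$, then $y,z$ are in the same class.*
3. *Every class contains a taxon near $c$.*

*Proof.* (1) By (2) it suffices to consider adjacent $y,z$. If both are near $c$, use the error bound on $\hat g_c$. If $y$ is not, then $g_c(y,z)\ge d(c,y)-d(y,z)>(6\Delta-\tau)-(2\Delta+2\tau)>h$.

(2) Let $p$ be the point at distance $h+3\tau$ from $c$ on the path to $y$. Then $y,z$ lie in one direction at $p$, and any two taxa in this direction have $g_c>h+3\tau$. Consecutive taxa in the sequence of Lemma 4.1 are therefore equal or adjacent.

(3) If $d(c,y)\le h+3\tau$, then $y$ is near $c$. Otherwise take $p$ as above. The direction of $y$ at $p$ contains a taxon within $h+3\tau+\Delta$ of $c$. This taxon is near $c$, and by (2) it is in the class of $y$. □

In every class we fix a *representative* near $c$.

The algorithm does not know which splits are $\lambda$-separated, so it works with a slightly larger set. Let $\mathcal Q$ consist of the splits $(x,x'|z,z')$ with the following property. For some taxon $c$ and some multiple $h$ of $\tau$ in $[0,2\Delta]$, the taxa $x,x'$ share a class of $\Pi(c,h+\lambda-4\tau)$, while $z,z'$ lie outside the class of $x$ in $\Pi(c,h)$.

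**Lemma 4.3.** *$\mathcal Q$ contains all $\lambda$-separated splits. Every split in $\mathcal Q$ is true and $(\lambda-7\tau)$-separated.*

*Proof.* Let $(x,x'|z,z')$ be $\lambda$-separated, and let $v$ be the end of its central path on the $z$–$z'$ path. Choose $c$ within $\Delta$ of $v$ in the direction of $z$, and a multiple $h$ of $\tau$ in $[d(c,v),d(c,v)+\tau)$. Then $g_c(x,z),g_c(x,z')\le h$ and $g_c(x,x')>h+\lambda-\tau$. By Lemma 4.2, the split is in $\mathcal Q$.

Conversely, a split in $\mathcal Q$ has $g_c(x,x')>h+\lambda-4\tau$ and $g_c(x,z),g_c(x,z')\le h+3\tau$. So a part of the $c$–$x$ path longer than $\lambda-7\tau$ separates its two pairs. □

### 4.2 Sampling partial splits in a block.

Set

$$m=\lfloor\kappa\rfloor-8,\qquad H=(2m+5)\tau,\qquad t=n^{1/(m-1)},\qquad \ell=\lceil\log_2n\rceil+1.$$

A *block* is a triple $(c,h,B)$, where $c\in S$, $h$ is a multiple of $\tau$ in $[0,2\Delta]$, and $B$ is a class of $\Pi(c,h)$. Its *atoms* are the classes of $\Pi(c,h+H)$ inside $B$. We fix a largest atom $a^*$, and consider only blocks with $|a^*|\ge2$.

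Let $h_i=h+H-2i\tau$ for $0\le i\le m$. For an atom $a$ with representative $x$, let $N_i(a)$ consist of $a$ and all atoms whose representative $x'$ satisfies $\hat g_c(x,x')>h_i$. These sets grow with $i$, and they are symmetric: $a'\in N_i(a)$ if and only if $a\in N_i(a')$. For $1\le i\le m$ define

$$\psi_i(a)\;=\;\textstyle\bigcup N_{i-1}(a)\ \Big|\ S\setminus\bigcup N_i(a).$$

**Lemma 4.4.** *If $|a|\ge2$, then $\psi_i(a)$ is true in $T$.*

*Proof.* Let $x$ represent $a$. Put $\delta=\hat d(c,x)-d(c,x)$ and $r=h_i+\tau-\delta/2$. Then $h+3\tau<r<h+H$. The set $A=\{y:g_c(x,y)>r\}$ contains $a$, by Lemma 4.2(1) and $|a|\ge2$. It is one side of an edge of $T$, and it is contained in $B$ by Lemma 4.2(2).

Let $a'$ be another atom, with representative $x'$. By (2) and Lemma 4.2(1), $a'$ is either contained in $A$ or disjoint from it. Moreover,

$$|\hat g_c(x,x')-\delta/2-g_c(x,x')|\le\tau.$$

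Hence $x'\in A$ if $a'\in N_{i-1}(a)$, and $x'\notin A$ if $a'\notin N_i(a)$. □

Let $\mathcal C$ be the set of atoms with at least two taxa which are not in $N_{m-1}(a^*)$.

**Procedure *Sample_Block*$(c,h,B)$:**

1. With probability $1/2$, return $\{\psi_m(a^*)\}$.
2. Otherwise, choose $i\in\{1,\dots,m-1\}$ and $j\in\{1,\dots,\ell\}$ uniformly. Select each $a\in\mathcal C$ independently with probability $2^{-j}$, and return the splits $\psi_i(a)$ of the selected atoms.

**Lemma 4.5.** *The returned splits have $S\setminus B$ on their second side, and omit only taxa of $B\setminus a^*$. For each atom $a$ with $|a|\ge2$, with probability at least $1/(16tm\ell)$ the atom lies on the first side of a returned split and is omitted by none.*

*Proof.* By symmetry, $a^*\notin N_{m-1}(a)$ for all $a\in\mathcal C$. This gives the first statement. For $a\in N_{m-1}(a^*)$, the second statement follows from step 1.

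Let $a\in\mathcal C$ and $n_i=|N_i(a)\cap\mathcal C|$. Since $1\le n_0\le\dots\le n_{m-1}\le n$, some $i$ has $n_i\le tn_{i-1}$. Some $j$ has $2^{-j}n_i\in(1/4,1/2]$. Step 2 is executed with these values with probability at least $1/(2m\ell)$.

By symmetry, it now suffices that exactly one atom of $N_i(a)\cap\mathcal C$ is selected, and that it belongs to $N_{i-1}(a)$. This has probability $n_{i-1}2^{-j}(1-2^{-j})^{n_i-1}\ge1/(8t)$. □

### 4.3 Combining the blocks.

A block *covers* $(x,x'|z,z')$ if one of the two pairs lies in a single atom and the other lies outside $B$. It *endangers* the taxa in $B\setminus a^*$.

**Lemma 4.6.** *There is a set of blocks which covers every split in $\mathcal Q$, and in which each taxon is endangered by at most $L=(2m+10)\ell$ blocks.*

*Proof.* Root $T$ at a leaf. Mark every point whose distance from the root is a positive multiple of $\tau$. For each marked $p$, choose a taxon $c$ within $\Delta$ of $p$ in the direction of the root, and a multiple $h$ of $\tau$ in $[d(c,p),d(c,p)+\tau)$. Take all blocks $(c,h,B)$ for which $B$ meets $S_p$.

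By Lemma 4.2(1), these sets $B$ are contained in $S_p$. By Lemma 4.2(2), if $q$ lies at distance $H+5\tau$ below $p$, then $S_q$ is contained in one class of $\Pi(c,h+H)$.

The central path of a split in $\mathcal Q$ is longer than $\lambda-7\tau\ge2(H+6\tau)$. From its highest point it therefore descends more than $H+6\tau$ towards one of its ends. Let $p$ be the first marked point strictly below the highest point on this descent, and let $q$ be $H+5\tau$ further down. One pair of the split is in $S_q$ and the other is outside $S_p$. So a block taken for $p$ covers the split.

Now fix a taxon $y$. Let $f(j)=|S_{p_j}|$, where $p_j$ is the $j$th marked point on the path from the root to $y$, and let $f(j)=1$ if there is no such point. At most one block taken for $p_j$ contains $y$. If it endangers $y$, then the atom of $y$ has at most $|B|/2$ taxa, and so $f(j+2m+10)\le f(j)/2$. This happens at most $\log_2n$ times in each residue class of $j$ modulo $2m+10$. □

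The proof of Lemma 4.6 uses the unknown tree. The algorithm replaces it by a linear program, whose feasibility the lemma guarantees.

**Procedure *Build_Report*$(\widehat D)$:**

1. Assign a weight $u_\beta\in[0,1]$ to each block $\beta$, so that the blocks covering any split of $\mathcal Q$ have total weight at least 1, and the blocks endangering any taxon have total weight at most $L$.
2. Generate $\lceil1920\,Ltm\ell\ln n\rceil$ trees independently, as follows. Activate each block $\beta$ independently with probability $u_\beta/(12L)$. Run *Sample_Block* on the active blocks, and form $F(\Sigma)$ for the set $\Sigma$ of all returned splits.
3. If these trees display all of $\mathcal Q$, return them. Otherwise repeat step 2.

**Theorem 4.7.** *Let $\kappa\ge11$ and $\Delta\ge4\lambda$. Given $\tau,\lambda,\Delta$ and a $(\tau,13\Delta)$-accurate matrix for a tree of depth at most $\Delta$, one can compute a sound report of $O(n^{1/(\kappa-10)}\log^5n)$ trees which displays all $\lambda$-separated splits. The expected running time is polynomial in $n$ and $\Delta/\tau$.*

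*Proof.* We may assume $\kappa\le\log_2n+11$. Otherwise decrease $\lambda$ until equality holds, at which point $n^{1/(\kappa-10)}\le2$. Soundness follows from Lemma 4.4 and Observation 2.1.

Fix a split of $\mathcal Q$, and a set $\mathcal B$ of blocks covering it with total weight in $[1,2]$. For $\beta\in\mathcal B$, let $E_\beta$ be the event that $\beta$ is active, and that no other active block belongs to $\mathcal B$ or endangers one of the four taxa. These events are disjoint, and

$$\Pr(E_\beta)\ge\frac{u_\beta}{12L}\Big(1-\frac{4L+2}{12L}\Big)\ge\frac{u_\beta}{24L}.$$

By Lemma 4.5, one generated tree displays the split with probability at least $1/(384Ltm\ell)$. Since $|\mathcal Q|\le n^4$, step 2 fails with probability at most $1/n$.

The bound on the number of trees follows from $m=O(\log n)$ and $m-1\ge\kappa-10$. The running time follows because there are $O(n^2\Delta/\tau)$ blocks. □

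## 5 A Lower Bound for Sequences.

An algorithm which reads the sequences is not subject to Lemma 3.4, since it can pool the evidence of many taxa about a light edge. We therefore hide a different change: a subtree is moved across a single edge. From now on $\lambda$ and $\Delta\ge4\lambda$ are fixed. The constant $\nu_0$ is sufficiently large in terms of them, and the constants in asymptotic notation may depend on them.

**Theorem 5.1.** *Let $k=\nu\ln n$ with $\nu\ge\nu_0$. Put $\gamma=1/(800\lambda\nu\ln^2\nu)$, and assume $n^\gamma\ge2$. For every algorithm, possibly randomized, which reads $k$ CFN sites, there is a tree of diameter at most $3\lambda$ on which the following event has probability at most $e^{-\sqrt n}$: the report is sound, implies all $\lambda$-separated splits, and has size less than $n^{1+\gamma}/6$.*

*Proof.* Set

$$w=\frac1{48\nu\ln\nu},\quad K=\Big\lfloor\frac\lambda w\Big\rfloor+1,\quad b=\lfloor n^\gamma\rfloor,\quad N=b^{K-1},\quad J=\frac{\ln n}{8\ln\nu}.$$

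Then $kw=J/6$ and $N\le e^{0.48J}\le n^{0.06}$. The assumptions make $J$ and $n$ as large as we need.

*The random tree.* Attach $M=\lfloor n/(3N)\rfloor$ copies of a $(b,K)$-radiation with $2N$ leaves to a vertex $o$. Attach the set $Z$ of the remaining taxa to $o$, so that $|Z|\ge n/3$. Give every edge weight $w$.

A *move* takes a vertex of a radiation other than its top, possibly a leaf, and reattaches it to its grandparent by an edge of weight $w$. Each radiation has at most $4N$ moves. Independently, leave each radiation *intact* with probability $1/2$, and otherwise apply a uniformly random move to it. Suppressing vertices of degree two gives a phylogenetic tree of diameter at most $2(K+1)w\le3\lambda$, with the same distribution at the leaves.

In the analysis we reveal the sequences at all vertices, including the suppressed ones. Call a radiation *quiet* if the sequence at each of its vertices differs in at most $J$ sites from the sequence at its original parent. The expected number of differences along an edge is at most $J/6$, so by the Chernoff bound it exceeds $J$ with probability at most $2^{-J}$. An intact radiation is therefore quiet with probability at least $1-4N2^{-J}\ge1/2$. The radiations behave independently. Thus, except with probability $e^{-M/32}$, at least $M/8$ of them are intact and quiet.

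*The posterior.* Given all the sequences, the states of the radiations are independent, since the likelihood factors over them. Write $\mathrm{Ham}(u,v)$ for the number of sites at which the sequences of $u$ and $v$ differ. Consider the move of a vertex $v'$ with parent $v$ and grandparent $u$. The odds of a change along an edge are $\tanh w$. In a quiet radiation, the likelihood ratio of this move to the intact state is thus

$$(\tanh w)^{\mathrm{Ham}(u,v')-\mathrm{Ham}(v,v')}\ge(\tanh w)^{\mathrm{Ham}(u,v)}\ge\nu^{-2J}=n^{-1/4}.$$

So each move has posterior probability at least $\eta=n^{-1/4}/(4N)$ times that of the intact state.

*The report.* Condition also on the report, which does not change the posterior. Let $\mathcal R$ be the set of quiet radiations for which the report displays a risky split, defined with respect to the intact shape. For each of them fix such a split $(x,x'|y,z)$, and let $v$ be the lowest common ancestor of $x,x'$. Moving the child of $v$ on the path to $x$ turns this quartet into a star, whatever the states of the other radiations. Call this move *fatal*.

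Suppose that the event in the theorem occurs. Then no fatal move was made. The size is less than $b|Z|$, and the long splits of every intact radiation are $\lambda$-separated. By Lemma 3.3, every intact and quiet radiation belongs to $\mathcal R$.

Finally, condition on the set of radiations in $\mathcal R$ whose state is either intact or fatal. If this set has at least $M/8$ elements, the probability that none of them is fatal is at most $(1+\eta)^{-M/8}$. The event therefore has probability at most

$$e^{-M/32}+(1+\eta)^{-M/8}\le e^{-\sqrt n},$$

because $\eta M\ge n^{0.63}/24$. Some tree in the support of the distribution satisfies the same bound. □

## 6 A Nearly Matching Upper Bound for Sequences.

With the noise function (1), Theorem 4.7 gives an excess exponent of order $\nu^{-1/2}$, whereas Theorem 5.1 gives roughly $\nu^{-1}$. We show that the latter is correct. The reason is that a path of light edges has many side branches, and their taxa can be used to pick out the few sites which changed along the path.

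Throughout this section $T$ has depth at most $\Delta$, $\nu\ge\nu_0$, and

$$\tau=\alpha_k(13\Delta),\qquad s=\lceil e^{4\Delta}\ln^2\nu\rceil,\qquad\mu=s^{-1/2},\qquad w_0=s^{15}/\nu.$$

Since $\varepsilon=\Theta(\nu^{-1/2})$, we have $w_0\le\varepsilon$, and $\varepsilon$ times any fixed power of $s$ tends to zero as $\nu$ grows.

### 6.1 A reweighted quartet test.

Let $U,V$ be disjoint sets of taxa, each of size between 2 and $s$. We call their elements *witnesses*. Give a site the weight

$$W=\prod_{i\in U}(1+\mu\sigma_i)\prod_{i\in V}(1-\mu\sigma_i).$$

The *tilted law* is the law of a site reweighted by $W/\mathbb EW$. Since $W$ is a product of positive functions of single leaves, the tilted law is still a Markov field on $T$. Denote its covariances by $C_{pq}$ and its correlation coefficients by $\rho_{pq}$. Every function of a binary variable is affine, so the Markov property gives

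$$\rho_{pq}=\rho_{po}\,\rho_{oq}\qquad\text{whenever }o\text{ lies on the path from }p\text{ to }q.\tag{3}$$

Let $l_i$ be the weight of the terminal edge of $i$ in the tree induced on $U\cup V$, and let $\Lambda=\prod_{i\in U\cup V}(1+\mu e^{-2l_i})$. The following lemma is proved in the appendix.

**Lemma 6.1.** *There is an estimator which, given the sequences and $(U,V)$, returns either 'null' or estimates of the tilted covariances of all pairs of taxa. With probability at least $1-2/n$, the matrix $\widehat D$ is $(\tau,13\Delta)$-accurate and the following hold for all $(U,V)$.*

1. *All returned estimates have error $O(s^{-6.5})$.*
2. *The answer is not 'null' if the distances among the witnesses are at most $2.5\Delta$ and $\mathbb EW\ge4s^{14}\Lambda/\nu$.*

We assume for the rest of the section that this event holds.

**Procedure *Tilted_Test*$(1,2|3,4)$:** Accept the split if, for some $(U,V)$, the estimator does not return 'null', and the resulting estimates of both

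$$I=C_{12}C_{34}-C_{14}C_{23}\qquad\text{and}\qquad I'=C_{12}C_{34}-C_{13}C_{24}$$

exceed $s^{-6}$.

**Lemma 6.2.** *Every accepted split is true in $T$.*

*Proof.* If $(1,2|3,4)$ is not true, then some vertex lies on all paths from $\{1,3\}$ to $\{2,4\}$, or on all paths from $\{1,4\}$ to $\{2,3\}$. By (3), $I=0$ in the first case and $I'=0$ in the second. Both quantities are estimated with error $O(s^{-6.5})<s^{-6}$. □

A *segment* $[u,v]$ is the path between two distinct points which are not leaves. Its *$u$-side* consists of the taxa whose path to $v$ passes through $u$, and its *$v$-side* is defined likewise. A segment of length $w\in[w_0,\varepsilon]$ is *anchored* if it can be prolonged to a path by adding at each end a closed piece of length $3sw$ which contains at least $s+2$ internal vertices.

**Lemma 6.3.** *Let $[u,v]$ be anchored. Let $1,2$ be distinct taxa on its $u$-side and $3,4$ distinct taxa on its $v$-side, all within $8\Delta$ of the segment. Then $(1,2|3,4)$ is accepted.*

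*Proof.* Let $\Gamma$ be the prolonged path, oriented from $u$ towards $v$. Its length is $D=(6s+1)w$. For a taxon $i$, let $p_i$ be the closest point of $\Gamma$, and let $\theta_i=e^{-2d(i,p_i)}$.

*Choosing witnesses.* Each internal vertex on $\Gamma$ has a direction which avoids $\Gamma$. In each added piece, choose $s$ such directions, at distinct vertices, which contain none of the four taxa. In each direction choose a taxon within $\Delta$ of $\Gamma$.

For a chosen taxon, the ratio $(1-\mu\theta_i)/(1+\mu\theta_i)$ lies between $1/2$ and $\exp(-2\mu e^{-2\Delta})$. A product of $s$ such ratios is at most $\nu^{-2}\le w$. Hence we can select $U$ among the chosen taxa on the $u$-side, and $V$ among those on the $v$-side, so that

$$\prod_{i\in U}\frac{1-\mu\theta_i}{1+\mu\theta_i}\in[w/2,w],\qquad\prod_{i\in V}\frac{1-\mu\theta_i}{1+\mu\theta_i}\in[w/2,w].\tag{4}$$

Both sets have at least two elements, as $w<1/2$.

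*The tilted law on $\Gamma$.* Let $\xi$ denote the states along $\Gamma$. Put $\Lambda^*=\prod_{i\in U\cup V}(1+\mu\theta_i)$ and $\omega=\mathbb E[W\mid\xi]/\Lambda^*$. Given $\xi$, the witnesses are independent with means $\theta_i\sigma_{p_i}$. So $\omega\le1$, and the tilted law of $\xi$ has density $\omega/\mathbb E\omega$. Consider three events:

- $\Gamma$ is entirely $+$.
- $\Gamma$ is entirely $-$.
- There is exactly one flip on $\Gamma$, from $+$ to $-$, and it lies inside $[u,v]$.

On the first two events $\omega\in[w/2,w]$, by (4). On the third, which has probability $\frac12we^{-D}$, we have $\omega=1$. Each event thus contributes at least $w/8$ to $\mathbb E\omega$. Also $\mathbb E\omega\le w+D\le8sw$. Hence each event has tilted probability at least $1/(64s)$.

Let $p$ precede $p'$ on $\Gamma$, and write $P_{+-}$ for the tilted probability that $\sigma_p=+$ and $\sigma_{p'}=-$, and so on. The pattern $-+$ requires either two flips on $\Gamma$, or a single flip from $-$ to $+$. In the latter case, either all attachment points of $U$ are $-$ or all those of $V$ are $+$, and so $\omega\le w$. Therefore

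$$P_{-+}\le8(D^2+Dw)/w=O(s^2w)=o(s^{-2}).$$

It follows that

$$C_{pp'}=4(P_{++}P_{--}-P_{+-}P_{-+})=\Omega(s^{-2}),\tag{5}$$

and this also holds for $p=p'$. For the pair $(u,v)$, with all moments taken under the tilted law,

$$1-\rho_{uv}^2=\frac{\mathbb E\,\mathrm{Var}(\sigma_v\mid\sigma_u)}{\mathrm{Var}(\sigma_v)}\ge\frac{4P_{++}P_{+-}}{P_{++}+P_{+-}}=\Omega(s^{-1}).\tag{6}$$

*The four taxa.* The components of $T\setminus\Gamma$ containing these taxa contain no witness. So the tilt does not change their law given $\xi$. In particular, the conditional covariance of $\sigma_1,\sigma_2$ is nonnegative. By (5), $C_{12}\ge\theta_1\theta_2C_{p_1p_2}=\Omega(s^{-2})$, and likewise $C_{34}=\Omega(s^{-2})$.

Let $[u',v']\supseteq[u,v]$ be the central path of the quartet. By (3) and (6),

$$I=I'=C_{12}C_{34}(1-\rho_{u'v'}^2)\ge C_{12}C_{34}(1-\rho_{uv}^2)=\Omega(s^{-5}).$$

It remains to check that the estimator answers. Distances among the witnesses are at most $2\Delta+D\le2.5\Delta$. Since $l_i\ge d(i,p_i)$, we have $\Lambda\le\Lambda^*$, and so $\mathbb EW\ge w_0\Lambda/8\ge4s^{14}\Lambda/\nu$. Lemma 6.1 now shows that the split is accepted. □

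### 6.2 From quartets to reports.

Let $\mathcal T$ be the set of trees on $S$ of depth at most $\Delta$ for which $\widehat D$ is $(\tau,13\Delta)$-accurate, and in which all accepted splits are true. This set is determined by the data, and it contains $T$. A partial split is *certified* if it is true in every tree of $\mathcal T$.

**Lemma 6.4.** *If a segment of $T$ is anchored, or has length in $(\varepsilon,2\varepsilon]$, then its two sides form a certified split.*

*Proof.* Let the segment be $[u,v]$. Choose $x$ on the $u$-side within $\Delta$ of $u$, and $c$ on the $v$-side within $\Delta$ of $v$. Fix $T'\in\mathcal T$, and let $g'_c$ be the function $g_c$ of $T'$. It suffices to prove

$$g'_c(x,y)>g'_c(x,z)\quad\text{for all }y\text{ on the }u\text{-side and }z\text{ on the }v\text{-side},\tag{7}$$

since an edge on the $c$–$x$ path of $T'$ then separates the two sides.

The distance from $c$ to $x$ is less than $3\Delta$ in both trees. By Lemma 4.2(1) and (2), both $g_c(x,\cdot)$ and $g'_c(x,\cdot)$ are constant on the classes of $\Pi(c,3\Delta)$. Membership in the two sides is determined by $g_c(x,\cdot)$. So we may replace $y,z$ by their representatives, and assume that they are near $c$.

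If $y=x$ or $z=c$, then (7) holds because terminal edges have positive weight. Otherwise the four taxa are distinct. If the segment is anchored, Lemma 6.3 shows that $(x,y|z,c)$ is true in $T'$, which gives (7).

Suppose instead that the segment is longer than $\varepsilon$. Then $g_c(x,y)-g_c(x,z)>4\tau$. This difference is half of a signed sum of four distances, each of which differs by at most $2\tau$ between $T$ and $T'$. So it remains positive in $T'$. □

**Lemma 6.5.** *Let $P$ be a segment of length $\lambda/3$. Either some edge overlapping $P$ in positive length has a certified split of all of $S$, or every segment of length $w_0$ in the middle third of $P$ is anchored.*

*Proof.* By Lemma 6.4, we may assume that every edge overlapping $P$ has weight at most $\varepsilon$. Suppose that a segment $e_0$ of length $w_0$ in the middle third is not anchored.

Given an unanchored segment $e_j$ of length $w_j\in[w_0,\varepsilon]$, prolong it along $P$ by $3sw_j$ at each end. If all edges overlapping the added pieces had weight at most $2w_j$, each piece would contain at least $3s/2-1\ge s+2$ vertices. Hence one of these edges has weight $w_{j+1}>2w_j$. Call it $e_{j+1}$, and continue if it is not anchored.

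The lengths at least double and never exceed $\varepsilon$. So all these segments and their prolongations stay within $2(3s+1)\varepsilon<\lambda/9$ of $e_0$, and thus inside $P$. The process must stop at an anchored edge, whose split is certified by Lemma 6.4. □

**Theorem 6.6.** *Fix $\lambda$ and $\Delta\ge4\lambda$, and let $\nu\ge\nu_0$. There is an algorithm, with no bound claimed on its running time, which reads $\nu\ln n$ CFN sites from a tree of depth at most $\Delta$ and has the following guarantee. With probability at least $1-2/n$, it returns a sound report of $O(n^{O(\ln^{30}\nu/\nu)}\log^2n)$ trees which displays all $\lambda$-separated splits.*

*Proof.* The algorithm computes the set $\mathcal Q$ of Lemma 4.3. By exhaustive search, it finds a report with the fewest trees which displays $\mathcal Q$ and has only certified splits. Certification is decidable: for each topology, membership in $\mathcal T$ is a Boolean combination of linear inequalities in the weights. We show that a small report of this kind exists.

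Its first member is the tree of all certified splits which omit no taxon. To define the others, root $T$ at a leaf, and mark the points whose distance from the root is a positive multiple of $w_0$. A *step* $[p,q]$ joins a marked point $p$ to a marked point $q$ at distance $w_0$ below it. Put

$$m=\lfloor\lambda/(9w_0)\rfloor-1,\qquad t=n^{1/m}.$$

Call a step *cheap* if it is anchored and $|S_p|\le t|S_q|$. Its split $S_q\,|\,S\setminus S_p$ is certified by Lemma 6.4.

Consider a split of $\mathcal Q$ which the first member does not display. Its central path contains a descending segment of length $\lambda/3$ strictly below its highest point. By Lemma 6.5, this segment contains $m$ consecutive anchored steps. The product of their ratios $|S_p|/|S_q|$ is at most $n$, so one of them is cheap. The split of that step separates the two pairs.

Next fix a taxon $y$, and consider the cheap steps whose splits omit it. For these steps $p$ is above $y$ and $q$ is not, so their sets $S_p$ are nested and their sets $S_q$ are disjoint. Among them, those with $2^j\le|S_p|<2^{j+1}$ have $|S_q|\ge2^j/t$, and their sets $S_q$ lie in a common set of fewer than $2^{j+1}$ taxa. There are at most $2t$ such steps for each $j$. So $y$ is omitted at most $L=2t(\log_2n+1)$ times.

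Select the split of each cheap step independently with probability $1/(8L)$, and form $F(\Sigma)$ from the selected splits. This tree is sound for every tree in $\mathcal T$. It displays each remaining split of $\mathcal Q$ with probability at least

$$\frac1{8L}\Big(1-\frac{4L}{8L}\Big)=\frac1{16L}.$$

Hence $O(L\log n)$ independent trees display all of them with positive probability. Finally, $1/m=O(w_0)=O(\ln^{30}\nu/\nu)$. □

**Corollary 6.7.** *Fix $\lambda$ and $\Delta\ge4\lambda$. Consider the task of returning, for all trees of depth at most $\Delta$, a sound report of size $n\,\mathrm{polylog}(n)$ which displays, or merely implies, all $\lambda$-separated splits.*

1. *From CFN sequences, success with constant probability requires $k=\Omega(\log^2n/(\log\log n)^3)$. With unrestricted running time, $k=\log^2n\,(\log\log n)^{O(1)}$ suffices with high probability.*
2. *If success is required on every matrix which is $\alpha_k$-close to $D_T$, the necessary and sufficient order of $k$ is $\log^3n/(\log\log n)^2$.*

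*Proof.* (1) Apply Theorem 5.1 with $\nu=c\ln n/(\ln\ln n)^3$. For large $n$ we get $n^\gamma\ge(\ln n)^{1/(800\lambda c)}$, which exceeds any given power of $\ln n$ when $c$ is small. Shorter sequences cannot help. For the upper bound, apply Theorem 6.6 with $\nu=\ln n\,(\ln\ln n)^{30}$.

(2) For large $\nu$, both $\alpha_k(0)$ and $\alpha_k(13\Delta)$ are $\Theta(\nu^{-1/2})$. By Theorems 3.5 and 4.7, the optimal size is $n^{1+\Theta(\nu^{-1/2})}$ up to polylogarithmic factors. This is $n\,\mathrm{polylog}(n)$ exactly when $\sqrt\nu=\Omega(\log n/\log\log n)$. □

## 7 Conclusion and Discussion.

Section 7 of [9] shows that long paths of indistinguishable edges do not obstruct the reconstruction of the other edges. We have shown that reporting these paths themselves by reliable trees has a polynomial cost, for every fixed ratio $\lambda/\varepsilon\ge1$. The cost remains polynomial for arbitrary algorithms on sequences of length $O(\log n)$, and for users who can draw every logical consequence of the report.

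The lower bounds concern lists of trees, and not the number of bits of an arbitrary encoding. For example, if the input is $(\tau,\infty)$-accurate, the fitting algorithm of Agarwala et al. [1] returns a weighted tree within $3\tau$ of the input, and so within $4\tau$ of $D_T$. Its $8\tau$-separated quartet splits are all true, and they include every $16\tau$-separated split of $T$. This tree has linear size, but it may have false edges, and it must be read together with its weights and a tolerance. A compact data structure for partial splits, as sought in [9], must therefore contain something other than reliable topologies if it is to capture all well-separated quartets.

Three questions remain open. For reports which only imply the required splits, our bounds place the excess exponent asymptotically between $\varepsilon/(2\lambda)$ and $\varepsilon/\lambda$. For sequences, the two exponents differ by a power of $\ln\nu$, which we did not try to optimize. Finally, Theorem 6.6 uses exhaustive search, and we do not know whether a polynomial time algorithm can return a report of near-linear size from $\log^{2+o(1)}n$ sites.

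## Appendix

## A Estimating Tilted Covariances.

The weight $W$ can be very large on rare sites. We therefore bound its second moment and use the standard median-of-means estimator (see [10]).

**Lemma A.1.** *For every tree and every pair $(U,V)$ as in Section 6.1, $\mathbb EW^2\le e^{4.5}\Lambda\,\mathbb EW$.*

*Proof.* Condition on the states $\zeta$ at the internal vertices of the tree induced on $U\cup V$. The factors of $W$ become independent. The factor of $i$ has variance at most $\mu^2$, and its mean lies between $1-\mu\ge2/3$ and $1+\mu e^{-2l_i}$. Hence

$$\mathbb E[W^2\mid\zeta]\le\big(1+\tfrac94\mu^2\big)^{2s}\,\mathbb E[W\mid\zeta]^2\le e^{4.5}\Lambda\,\mathbb E[W\mid\zeta].$$

Taking expectations proves the lemma. □

*Proof of Lemma 6.1.* Divide the sites into $G=\lceil60s\ln n\rceil$ groups of $\lfloor k/G\rfloor$ sites, discarding the rest. For each $(U,V)$ and each function $f$ of the form $1$, $\sigma_x$ or $\sigma_x\sigma_y$, let $\widehat E[Wf]$ be the median of the group averages of $Wf$.

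By Lemma A.1 and Chebyshev's inequality, there is an absolute constant $c_0$ such that each group average, with probability at least $3/4$, differs from $\mathbb E[Wf]$ by at most

$$\sqrt{c_0\,s\,\Lambda\,\mathbb EW/\nu}.\tag{8}$$

By Hoeffding's inequality, the median violates this bound with probability at most $e^{-G/8}$. There are at most $(n+1)^{2s+2}$ triples $(U,V,f)$. So all the medians obey (8) with probability at least $1-1/n$. With probability at least $1-2/n$, the matrix $\widehat D$ is in addition $\alpha_k$-close to $D_T$, and hence $(\tau,13\Delta)$-accurate. Assume both events.

The estimator returns 'null' if some pair of witnesses has $\hat d>3\Delta$. Otherwise it estimates $\Lambda$ as follows. The weight $l_i$ is the minimum of $g_i(j,j')$ over pairs of distinct witnesses other than $i$. Replacing $g$ by $\hat g$, and negative values by zero, estimates $l_i$ with error at most $1.5\tau$. The resulting estimate $\widehat\Lambda$ satisfies $|\ln(\widehat\Lambda/\Lambda)|\le6\sqrt s\,\tau\le\ln2$.

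The estimator also returns 'null' if $\widehat E[W]<s^{14}\widehat\Lambda/\nu$. In all other cases it estimates each tilted moment by $\widehat E[Wf]/\widehat E[W]$, and computes the covariances from these moments.

Put $y=\nu\,\mathbb EW/\Lambda$ and $\hat y=\nu\widehat E[W]/\Lambda$. By (8), $|\hat y-y|\le\sqrt{c_0sy}$. If the answer is not 'null', then $\hat y\ge s^{14}/2$, and so $y\ge s^{14}/4$. The error (8) is then $O(s^{-6.5})\,\mathbb EW$. Since $|f|=1$, the tilted moments and covariances are estimated with error $O(s^{-6.5})$. This proves the first claim.

Under the assumptions of the second claim, all estimated distances among the witnesses are at most $3\Delta$, and $y\ge4s^{14}$. Hence $\hat y\ge2s^{14}\ge s^{14}\widehat\Lambda/\Lambda$, and the answer is not 'null'. □
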